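\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\def\paradot#1{\vspace{1ex}\noindent{\bf #1.}}
\newcommand{\B}{\mathcal B}
\newcommand{\Ms}{\mathbf M}
\newcommand{\Mn}{\mathbf M_{norm}}
\newcommand{\KM}{K\!M}
\newcommand{\E}{\mathbb E}
\newcommand{\err}{\operatorname{err}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\bf Solomonoff Normalisation versus Occam's Razor in Supervised Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The normalised Solomonoff prior offers a free lunch in classification, and
the simplest consistent labelling generalises from every Martin-L\"of random
training set. We ask whether the Bayes classifier for this prior, which
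collects the largest possible free lunch, also generalises from all such
training sets. It does, but it can need far more data. On problems of
complexity $k$ with $n$ features, Occam's razor needs about $k$ examples and
the Bayes classifier about $\sqrt{nk}$ in the worst case. The exponent is
optimal for every reference machine. The cause is the normalising factor. We
prove that its logarithm has a sub-Gaussian tail at scale $\sqrt n$ and give
a nearly matching lower bound.
\end{abstract}

\centerline{\bf\small Keywords}
\begin{quote}\small
Supervised learning; Solomonoff normalisation; Martin-L\"of randomness;
Occam's razor.
\end{quote}

\section{Introduction}

Lattimore and Hutter \cite{LH11} give two replies to the No Free Lunch
theorem. The first concerns a prior: when problems are drawn from
Solomonoff's normalised measure $\Mn$, some classifier beats guessing. The
second concerns an algorithm: the rule $A^*$, which picks the simplest
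labelling that fits the data, has loss about $2k/m$ on a problem of
complexity $k$ with $m$ training examples. Unlike the high probability bounds
of transductive learning \cite{DEM04}, this guarantee covers every
Martin-L\"of random training set.

The first reply also suggests an algorithm, namely the Bayes classifier $B$
for $\Mn$. On each training set its expected loss under the prior is the
smallest possible, so in that sense it is at least as good as $A^*$. Does it
share the guarantee of $A^*$?

We show that it satisfies a much weaker one. With $n$ features its loss is
$O(\sqrt{n(k+\log n)}/m)$. Conversely, for every reference machine and every
$\eps>0$, it can be almost as bad as guessing on a problem of complexity at
most $n(m/n)^{2-\eps}$, provided $m\geq\sqrt n$ and $m/n$ is small.

Both results come from the ratio between $\Mn$ and the unnormalised prior
$\Ms$. The closest earlier work is of three kinds.
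\begin{enumerate}
\item A single bit can increase this ratio by an arbitrarily large factor
\cite[Ex.~4.5.6]{LV08}, and this can recur along one sequence \cite{LHG11}.
We know of no earlier tail bound beyond the trivial fact that the ratio is
$O(2^n)$.
\item Solomonoff prediction can fail to converge on Martin-L\"of random
sequences \cite{HM07,LH15}. Those results concern the sequence being
predicted, and not the choice of training positions.
\item Bauwens and Kuznetsov \cite{BK26} bound the errors of $\Mn$ in online
classification, using the flow games of Andreev and Kumok \cite{AK16}. We
borrow the method of playing against an enumeration of $\Ms$. Their bounds
are along single sequences, whereas an offline posterior requires control of
exponentially large sets of labellings.
\end{enumerate}

Section 2 fixes notation. Section 3 bounds the tail of the ratio from both
sides, and Section 4 applies the bounds to classification. One analytic
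inequality is left to the appendix.

\section{Preliminaries}

\paradot{Strings}
Let $\B=\{0,1\}$. A string $x$ has length $\ell(x)$, substrings $x_{i:j}$ and
prefixes $x_{<i}$. The empty string is $\varnothing$. A \emph{pattern} is a
string $\sigma$ over $\{0,1,*\}$. A binary string $z$ \emph{fits} $\sigma$ if
$1\leq\ell(z)\leq\ell(\sigma)$ and $z_i=\sigma_i$ for all $i\leq\ell(z)$ with
$\sigma_i\neq *$.

\paradot{Priors}
Fix any universal monotone machine. Let $\Ms$ be its Solomonoff prior, with
$\Ms(\varnothing)=1$, let $\KM:=-\log_2\Ms$, and let $K$ be prefix
complexity. Constants and the phrase ``sufficiently large'' may depend on the
machine.

\begin{definition}[Normalising factor]
Write $Q:=\Mn$ for the probability measure with
$Q(b|x)=\Ms(xb)/(\Ms(x0)+\Ms(x1))$, and put
\[
Z(x):=\frac{Q(x)}{\Ms(x)}
=\prod_{i=1}^{\ell(x)}\frac{\Ms(x_{<i})}{\Ms(x_{<i}0)+\Ms(x_{<i}1)} .
\]
\end{definition}

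Every factor is at least $1$, so $Z$ never decreases along a sequence. We use
the following facts; see \cite{LV08,DH10} for background.
\begin{enumerate}
\item[(F1)] Up to a constant factor, $\Ms$ dominates each lower
semicomputable semimeasure, and hence each lower semicomputable function
$\B^*\to[0,\infty)$ with finite sum. In particular
$2^{-\ell(x)}=O(\Ms(x))$.
\item[(F2)] $\Ms$ is the limit of a computable nondecreasing sequence of
positive rational semimeasures with root mass $1$, which we call
\emph{stages}. Each stage has its own $Q$ and $Z$, and these converge
pointwise to the true ones.
\item[(F3)] If $\ell(x)\leq n$ and $K(z|x)=O(\log n)$, then
$Q(z|x)\geq\Ms(xz)/\Ms(x)\geq n^{-O(1)}$. To see this, apply (F1) to the
weights $\Ms(x)2^{-K(z|x)}/(\ell(x)+1)^2$ placed on $xz$.
\item[(F4)] Chaitin's $\Omega$ is the limit of a computable increasing
sequence of rationals $\Omega^{(s)}$ and is Martin-L\"of random. So it is
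normal, and it lies in only finitely many members of any uniformly
effectively open family with summable measures.
\end{enumerate}

\paradot{Classification}
The features are $1,\dots,n$ and a problem is a string $f\in\B^n$. Supplying
these features as side information, as in \cite{LH11}, would change
complexities by $O(\log n)$ only. A training set is a string $\chi\in\B^n$,
where $\chi_i=1$ means that $f_i$ is revealed. The consistent labellings are
\[
V:=\{g\in\B^n: g_i=f_i\text{ whenever }\chi_i=1\}.
\]
We write $\err_A(f,\chi)$ for the number of test features that algorithm $A$
misclassifies. The loss is this number divided by the number of test
features.

\begin{definition}[The two classifiers]
$A^*$ outputs a member of $V$ that minimises $\KM$. The Bayes classifier $B$
gives each test feature a most probable label under $Q(\cdot|V)$. Ties are
broken arbitrarily.
\end{definition}

\begin{definition}[Deficiency]
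Let $\mu_\theta$ be the Bernoulli measure with rational parameter $\theta$.
The deficiency of a string $\chi$ is
$d_\theta(\chi):=\max\{0,\ln(\Ms(\chi)/\mu_\theta(\chi))\}$.
\end{definition}

By the Levin--Schnorr theorem, an infinite sequence is Martin-L\"of random
for $\mu_\theta$ exactly when its prefixes have bounded deficiency.

\section{The Normalising Factor}

We first show that $Q$ rarely exceeds $\Ms$ by much.

\begin{theorem}[Upper tail]\label{thm-up}
For all sufficiently large $n$ and all $\lambda\in[0,1/2]$,
\[
\sum_{x\in\B^n}Q(x)Z(x)^\lambda\leq n^5e^{8\lambda^2n}.
\]
Hence $Q\{x\in\B^n:\ln Z(x)\geq t\}\leq n^5e^{-t^2/(32n)}$ for
$0\leq t\leq 8n$.
\end{theorem}

The bound is false for general semimeasures, as $4^{-\ell(x)}$ shows. It
holds for $\Ms$ because any region favoured by normalisation can be given
extra mass, which $\Ms$ must then match.

\begin{proof}
The tail bound is Markov's inequality with $\lambda=t/(16n)$. Call the sum
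$\Lambda$ and put $\delta:=n^{-4}$. Since we may round $\lambda$ up, it
suffices to prove
\begin{equation}\label{eq-goal}
\Lambda\leq 2\delta^{-1}e^{8\lambda^2n}
\qquad\text{for }\lambda\in\{\tfrac1{2n},\tfrac2{2n},\dots,\tfrac12\}.
\end{equation}

\emph{Supplying mass.}
For each such pair $(n,\lambda)$, run rounds $s=1,\dots,2^n$. Round $s$
searches for a stage $M_s$, later than those already used, whose value
$\Lambda_s$ violates (\ref{eq-goal}) and which satisfies
\[
M_s(x)>\delta2^{-n}\Big(1+\sum_{j<s}P_j(x)\Big)\qquad(x\in\B^n).
\]
It then defines the distribution $P_s:=Q_sZ_s^\lambda/\Lambda_s$ on $\B^n$.
The weights $n^{-3}2^{-n}(1+\sum_jP_j(x))$ have finite sum over
$(n,\lambda,x)$. By (F1), for large $n$ the displayed condition holds at all
late enough stages. So if (\ref{eq-goal}) fails, all rounds are completed.

Let $\E$ denote expectation over uniform $s$ and $x\sim P_s$, and put
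$D:=\E\ln(P_s(x)/Q_s(x))$. Then
\begin{equation}\label{eq-id}
\E\ln\Lambda_s=\lambda\,\E\ln Z_s(x)-D .
\end{equation}
We will bound this by $\ln(2/\delta)+8\lambda^2n$, contradicting the choice
of the stages.

\emph{Auxiliary weights.}
For $x\in\B^n$ put $w_s(x):=\delta2^{-n}P_s(x)$. For shorter $y$ define
recursively
\begin{align*}
\hat w_s(y)&:=w_s(y0)+w_s(y1), &
\hat r_s(y)&:=\sum_{j\leq s}\hat w_j(y)\big/M_s(y),\\
a_s(y)&:=\max\{1,\,2\lambda/\hat r_s(y)\}, &
w_s(y)&:=\hat w_s(y)\,a_s(y)^\lambda/(1+4\lambda^2).
\end{align*}
At every node let $r_s(y):=\sum_{j\leq s}w_j(y)/M_s(y)$.

Fix an inner node $y$ and write $U_j:=\sum_{i\leq j}\hat w_i(y)$ and
$T:=2\lambda M_s(y)$. The stages are nondecreasing, so
$a_j(y)\leq\max\{1,T/U_j\}$ for $j\leq s$. Therefore
\[
\sum_{j\leq s}\hat w_j(y)\big(a_j(y)^\lambda-1\big)
\leq\int_0^T\big((T/u)^\lambda-1\big)\,du
=\frac{\lambda T}{1-\lambda}\leq4\lambda^2M_s(y).
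\]
This gives $r_s\leq(\hat r_s+4\lambda^2)/(1+4\lambda^2)$. At the leaves
$r_s\leq1$ by the choice of $M_s$. By induction $r_s,\hat r_s\leq1$
everywhere. At the root,
\[
1\geq\sum_sw_s(\varnothing)
=\delta(1+4\lambda^2)^{-n}\,\E\prod_{i=1}^na_s(x_{<i})^\lambda ,
\]
so Jensen's inequality yields
\begin{equation}\label{eq-a}
\lambda\,\E\sum_i\ln a_s(x_{<i})\leq\ln(1/\delta)+4\lambda^2n .
\end{equation}

\emph{Telescoping.}
Let $z_s(y):=M_s(y)/(M_s(y0)+M_s(y1))$. We drop $s$ and $y$ where they are
clear. By definition $\sum_bQ_s(b|y)r_s(yb)=z\hat r$, and this is at most
$1$. The function $\ln(2-r)$ has slope between $-1$ and $-1/2$ on $[0,1]$, so
by Jensen's inequality
\begin{align*}
\sum_bP_s(b|y)\ln\frac{Q_s(b|y)\,(2-r_s(yb))}{P_s(b|y)}
&\leq\ln(2-z\hat r)\\
&\leq\ln(2-r)+4\lambda^2-\tfrac12\hat r(z-1).
\end{align*}
Summing along $y=x_{<i}$ and taking expectations,
\begin{equation}\label{eq-b}
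\E\sum_i\tfrac12\hat r(z-1)\leq\ln2+4\lambda^2n+D .
\end{equation}
Finally $\ln(z/a)\leq(z-1)/a\leq\hat r(z-1)/(2\lambda)$. Since
$\ln Z_s(x)=\sum_i\ln z_s(x_{<i})$, adding (\ref{eq-a}) and (\ref{eq-b})
gives the required bound on (\ref{eq-id}).
\end{proof}

\paradot{Forcing a large factor}
The square in Theorem \ref{thm-up} cannot be replaced by a smaller power on
any machine.

\begin{theorem}[Lower tail]\label{thm-low}
For every $\eps\in(0,1)$ there is a $C$ such that
\[
Q\{x\in\B^n:\ln Z(x)\geq t\}\geq\exp\big(-Cn(t/n)^{2-\eps}\big)
\qquad\text{whenever }\sqrt n\leq t\leq n/C.
\]
\end{theorem}

The idea is to send a flow through a binary tree, keeping one child of each
node empty for the first fraction $p$ of the flow. This gains about $p$ per
step in $\ln Z$. Restoring the balance afterwards takes a bias of about $p$,
which costs only about $p^2$ in relative entropy. The difficulty is that
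$\Ms$ may add far more mass than we do, wherever it likes.

Section 4 needs this construction inside a prescribed pattern, so we prove it
in that form.

\begin{lemma}\label{lem-force}
Let $\beta\in(0,1)$. Let $y\mapsto(\sigma,p,\lambda)$ be a partial computable
map with prefix-free domain, where $\sigma$ is a pattern with an even number
$2N\geq2$ of stars and $p,\lambda\in(0,1/4]$ are rational. There is a $C$
with the following property.

Suppose $E\subseteq\B^{l}$ is a set of strings with a common image
$(\sigma,p,\lambda)$, and
\[
n\geq\max\{C,\,l+\ell(\sigma)\},\qquad
\lambda\geq Cp^\beta,\qquad \lambda pN\geq C\ln n .
\]
Then for some $j\leq n$, the strings $yz\in\B^j$ with $y\in E$, $z$ fitting
$\sigma$ and $\ln Z(yz)\geq pN/8$ have total $Q$-mass at least
$Q(E)^2n^{-5}e^{-32\lambda^2n}$.
\end{lemma}

\begin{proof}
The main task is to show that every $y\in E$ satisfies
\begin{equation}\label{eq-target}
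\Sigma:=\sum_{z\text{ fits }\sigma}Q(z|y)Z(yz)^\lambda\geq e^{\lambda pN/4}.
\end{equation}
We describe a procedure with inputs $y$, a scale $g>0$ and a threshold $c>0$.
Throughout, $m$ denotes the current stage divided by $2g$.

\emph{The tree.}
The procedure gradually \emph{opens} the nodes $v\in\B^{\leq N}$. An open
node has a string $x_v$ that extends $y$ along $\sigma$ up to star number
$2\ell(v)$. The root is open from the start, with $x_\varnothing:=y$.

When an inner node $v$ opens, so does $v0$, and $x_{v0}$ extends $x_v$ by
filling the next two stars with $00$. The node $v1$ opens later and fills
them with $10$ or $01$. For each alternative, consider its shortest prefix
that is not a prefix of $x_{v0}$. Choose an alternative for which this prefix
has the smaller mass under $m$ at the time of opening. Call that prefix
$y_{v1}$ and its sibling $y_{v0}$, and put $y_\varnothing:=y$. Thus $y_v$ is
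always a prefix of $x_v$.

\emph{The flow.}
One unit of flow is poured through the root. The \emph{level} of $v$ is
$2^{\ell(v)}$ times the amount that has passed through $v$ so far. The node
$v1$ opens when the level of $v$ reaches $p$. Put
\[
\Delta:=1\ \text{ while $v1$ is closed},\qquad
\Delta:=\frac{m(y_{v0})-m(y_{v1})}{m(y_{v0})+m(y_{v1})}\ \text{ afterwards}.
\]
At level $u$, the node $v$ sends the fraction $(1+\pi(u))/2$ of its flow to
$v0$ and the rest to $v1$, where
\begin{equation}\label{eq-rule}
\pi(u):=\begin{cases}\Delta(u)&u<1/2\\-\bar\pi(1/2)&u\geq1/2\end{cases}
\qquad\text{and}\qquad \bar\pi(u):=\frac1u\int_0^u\pi .
\end{equation}
The children have levels $u(1\pm\bar\pi(u))$. As $\bar\pi(1)=0$, all nodes
finish at level $1$. This coordinate is borrowed from posterior matching
\cite{SF11}.

Pouring takes place in rounds. Each round first searches for a later stage
that violates (\ref{eq-target}) and has $m(x_v)\geq c2^{-\ell(v)}$ for all
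open $v$. With that stage fixed, it pours until some node newly reaches level
$p$, $1/2$ or $1$, and then opens any nodes that are due. All amounts are
rational and there are finitely many rounds.

\emph{Some run finishes.}
Each run enumerates a semimeasure, the least one giving mass $2^{-\ell(v)}$
to each open $x_v$. Start a run for every $y$ in the domain, every power of
two $g<\Ms(y)$ and every $c=2^{-i}$ with $i\geq1$, and give it weight
$g/i^2$. The domain is prefix-free, so the weights have finite sum. By (F1)
there is a $c_0>0$ such that $\Ms(x_v)\geq c_0gi^{-2}2^{-\ell(v)}$ for all
open nodes of all runs.

Fix $c=2^{-i}<c_0/(2i^2)$, which does not depend on $y$. Given $y$, take the
largest available $g$, so that $m(y)\leq1$ at all times. If
(\ref{eq-target}) fails, then every search in this run succeeds and the whole
unit is poured. We show that some round then satisfies (\ref{eq-target}),
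which is a contradiction.

\emph{Averaging.}
Pick a uniformly random moment of the pouring. Let $s$ be its round, and draw
a path from that round's splitting probabilities $P_s$. The path visits $v$
with probability $2^{-\ell(v)}$. Given that it does, the level of $v$ at the
chosen moment is uniform on $[0,1]$.

Let $m_*$ belong to the last round and put $R_*(v):=2^{\ell(v)}m_*(y_v)$.
Along the path this is a nonnegative supermartingale starting at most at $1$.
Let $W$ be the first node with $R_*>2$ or of depth $N$. Then
$\E\ell(W)\geq N/2$ and $\E\ln R_*(W)\leq0$. Call $v$ \emph{active} if it is
a proper prefix of a possible value of $W$. Put
\[
I:=\E\ln\big(2^{\ell(W)}P_s(W)\big),\qquad
D:=\E\ln\frac{P_s(W)}{Q_s(x_W)/Q_s(y)} .
\]
In round $s$ we have $Z_s(x_W)\geq(Q_s(x_W)/Q_s(y))\,m(y)/m(x_W)$, with
$m(y)\geq c$ and $m(x_W)\leq2^{-\ell(W)}R_*(W)$. Keep only the strings $x_W$
in the sum $\Sigma_s$ and apply Jensen's inequality. This gives
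\begin{equation}\label{eq-jensen}
\E\ln\Sigma_s\geq\lambda I-(1+\lambda)D+\lambda\ln c .
\end{equation}

Write $\kl(\pi,\Delta)$ for the relative entropy, in nats, of a coin with
bias $(1+\pi)/2$ from one with bias $(1+\Delta)/2$. Since $\pi=1$ below level
$p$, the chain rule gives
\begin{equation}\label{eq-I}
I=\sum_{v\text{ active}}2^{-\ell(v)}\int_0^1\kl(\pi,0)\,du
\geq\tfrac12pN\ln2 .
\end{equation}

\emph{Mass outside the tree.}
To bound $D$ we first account for the strings that leave the tree. An
\emph{exit} of an inner node $v$ is a minimal extension of $x_v$, no longer
than $x_{v0}$, that is a prefix of neither $x_{v0}$ nor $x_{v1}$. Let $e_v$
be the total $m_*$-mass of these exits. The exits of all nodes together form
a prefix-free set, so $\sum_ve_v\leq1$.

For an open child $vb$, the ratio $Q_s(x_{vb})/Q_s(x_v)$ equals
$(1\pm\Delta)/2$ times factors of the form $(1+m(x')/m(x))^{-1}$. Here $x$ is
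a prefix of $x_{vb}$, so $m(x)\geq c2^{-\ell(v)-1}$. Its sibling $x'$ is an
exit, or is $y_{v1}$ while $v1$ is closed. In the latter case
$m(y_{v1})\leq e_v$, because the rejected alternative gives an exit that was
at least as heavy at the time of opening. The product of these factors is
therefore at least $\exp(-2^{\ell(v)+2}e_v/c)$. Hence
\begin{equation}\label{eq-D}
D\leq\frac4c+\sum_{v\text{ active}}2^{-\ell(v)}\int_0^1\kl(\pi,\Delta)\,du .
\end{equation}

\emph{Mass inside the tree.}
Take $\kappa,C_1,C_2$ from Lemma \ref{lem-node} in the appendix. Let $R_v(u)$
be the value of $2^{\ell(v)}m(y_v)$ while $v$ is filling at level $u$, and
put
\[
\Phi(v):=\int_0^1u^\beta R_v(u)^{-\kappa}\,du\in[0,c^{-\kappa}].
\]
For active $v$, regard $R_b:=2^{\ell(v)+1}m(y_{vb})$ as a function of the
level of $v$, but set $R_1:=0$ while $v1$ is closed. Then
$(R_0+R_1)/2\leq R_v\leq2$, and Lemma \ref{lem-node} gives
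\[
\int_0^1\kl(\pi,\Delta)\,du
\leq C_1\Big[\frac{\Phi(v0)+\Phi(v1)}2-\Phi(v)\Big]+C_2p^{1+\beta}.
\]
The brackets telescope in (\ref{eq-D}), so
$D\leq4/c+C_1c^{-\kappa}+C_2Np^{1+\beta}$. Since $\frac12\ln2>\frac14$,
equations (\ref{eq-jensen}) and (\ref{eq-I}) now give
$\E\ln\Sigma_s\geq\lambda pN/4$ when $C$ is large. This contradiction proves
(\ref{eq-target}).

\emph{From the moment to the tail.}
Multiply (\ref{eq-target}) by $Q(y)$ and sum over $y\in E$. The strings with
$\ln Z<pN/8$ contribute at most $ne^{\lambda pN/8}Q(E)$. For large $C$ we
have $e^{\lambda pN/8}\geq2n$, so the others contribute at least $nQ(E)$.
Those of some one length $j$ therefore contribute at least $Q(E)$. By Theorem
\ref{thm-up} and the monotonicity of $Z$,
\[
\sum_{x\in\B^j}Q(x)Z(x)^{2\lambda}\leq n^5e^{32\lambda^2n}.
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-low}]
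Let $\beta:=1-\eps/2$. Apply Lemma \ref{lem-force} to the map that sends a
self-delimiting code of $(N,p,\lambda)$ to $(*^{2N},p,\lambda)$, and let $C'$
be its constant. Take $N:=\lfloor n/4\rfloor$. Let $p$ and $\lambda$ be the
least powers of two with $p\geq8t/N$ and $\lambda\geq C'p^\beta$. Their code
$y$ has length $O(\log n)$, so $Q(y)\geq n^{-O(1)}$.

Since $p\geq n^{-1/2}$, the hypotheses hold with $E=\{y\}$ when $C$ is large.
We obtain mass $n^{-O(1)}\exp(-O(n(t/n)^{2\beta}))$ on strings with
$\ln Z\geq t$, and their extensions to length $n$ keep this property. The
polynomial factor is absorbed because $n(t/n)^{2\beta}\geq n^{1-\beta}$.
\end{proof}

\paradot{What a large factor reveals}
All strings with a large normalising factor share one piece of information.
The proof adapts the familiar argument that a very late computation reveals
$\Omega$ \cite{Ben88}.

\begin{lemma}\label{lem-omega}
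There is a $C$ such that if $n\geq2$, $\ell(x)\leq n$ and $t$ is an integer
with $1\leq t\leq\ln Z(x)-C\ln n$, then $K(\Omega_{1:t}|x)\leq C\ln n$.
\end{lemma}

\begin{proof}
By (F1), $t=O(n)$, and the sum of $\ln\Ms(x_{<i}b)$ over $i\leq\ell(x)$ and
$b\in\B$ has magnitude $O(n^2)$. So from $x$ and $O(\log n)$ bits we can find
a stage $s$ at which this sum is within $1$ of its limit. At any stage
$s'\geq s$, the product of the numerators in $Q_{s'}(x)$ is within a factor
$e$ of its limit, and no denominator exceeds its limit. Thus
$Q_{s'}(x)\geq Q(x)/e$.

Let $T$ be the first index with $\Omega^{(T)}\geq0.\Omega_{1:t}$. The measure
$Q_T$ is computable from $\Omega_{1:t}$, so (F1) gives
$\Ms(x)\geq2^{-t}n^{-O(1)}Q_T(x)$. If $T\geq s$, then
$\ln Z(x)\leq t+O(\ln n)$, which is impossible for large $C$. Hence $T<s$,
and the first $t$ digits of $\Omega^{(s)}$ are those of $\Omega$.
\end{proof}

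\section{Bayesian Classification}

We now compare the two classifiers. The training density is $\theta=1/h$ for
an integer $h\geq2$. The first bound below is essentially that of
\cite{LH11}, included for comparison.

\begin{theorem}\label{thm-class-up}
Let $n$ be sufficiently large, $h\leq n$ and $f,\chi\in\B^n$. With
$k:=\KM(f)+5\ln n$ and $d:=d_\theta(\chi)$,
\[
\err_{A^*}(f,\chi)\leq\frac{2k+d}{\theta},\qquad
\err_B(f,\chi)\leq\frac2\theta\Big(2k+d+\sqrt{32nk}\Big).
\]
\end{theorem}

The square root reflects a real weakness of $B$.

\begin{theorem}\label{thm-class-low}
Let $\eps\in(0,1/2)$. For every sufficiently large $h$ there is an infinite
sequence $\chi$ such that:
\begin{enumerate}
\item $d_\theta(\chi_{1:n})\leq2\ln h$ for all $n$. In particular, $\chi$ is
Martin-L\"of random for $\mu_\theta$.
\item For every $n\geq h^2$ there is a problem $f\in\B^n$ with
\[
\KM(f)\leq\theta^{2-\eps}n\qquad\text{and}\qquad
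\err_B(f,\chi_{1:n})\geq(1/2-\eps)n .
\]
\end{enumerate}
\end{theorem}

We comment on the two theorems before proving them.
\begin{enumerate}
\item There are about $m=\theta n$ examples. Theorem \ref{thm-class-up}
guarantees a small loss for $A^*$ once $m\gg k+d$, and for $B$ once also
$m\gg\sqrt{nk}$. By Theorem \ref{thm-class-low}, $\sqrt{nk}$ cannot be
replaced by $n^\gamma k^{1-\gamma}$ for any $\gamma<1/2$.
\item On the problems of Theorem \ref{thm-class-low}, $A^*$ misclassifies
only a fraction $O(\theta^{1-\eps})$ of the features.
\item Apart from a short prefix, these problems are step functions with
equally spaced steps.
\end{enumerate}

\begin{example}
Let the features be all strings of $2b$ bits, so $n=4^b$, and take $h=2^b$.
For large $b$ there is a training set with about $2^b$ examples and
deficiency $O(b)$, and a problem on which $A^*$ has loss
$O(2^{-(1-\eps)b})$ while $B$ has loss at least $1/2-\eps$.
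\end{example}

\begin{proof}[Proof of Theorem \ref{thm-class-up}]
Let $H$ be Hamming distance and define
\[
\xi(\chi):=\mu_\theta(\chi)\sum_{g,g'}\Ms(g)\Ms(g')(1-\theta)^{-H(g,g')},
\]
where the sum runs over pairs in $\B^n$ that agree on $\chi$. A given pair
agrees with $\mu_\theta$-probability $(1-\theta)^{H(g,g')}$, so
$\sum_\chi\xi(\chi)\leq1$. Give each $(n,h)$ weight $n^{-3}$. Then (F1) shows
that $\xi\leq n^4\Ms$ for large $n$. Keeping the terms with $g'=f$ and
dividing by $\Ms(f)^2$,
\begin{equation}\label{eq-test}
\sum_{g\in V}\frac{\Ms(g)}{\Ms(f)}\,e^{\theta H(f,g)}\leq e^{2k+d}.
\end{equation}
The output $g$ of $A^*$ has $\Ms(g)\geq\Ms(f)$, which proves the first bound.

Let $\E$ be expectation under $Q(\cdot|V)$. As $Q(V)\geq\Ms(f)$, equation
(\ref{eq-test}) and Theorem \ref{thm-up} give
\[
\E\big[e^{\theta H(f,g)}/Z(g)\big]\leq e^{2k+d},\qquad
\E\big[Z(g)^\lambda\big]\leq e^{k+8\lambda^2n}.
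\]
Take $\lambda:=\sqrt{k/(8n)}$, which is at most $1/2$ for large $n$. Applying
Jensen's inequality to both bounds gives
$\theta\,\E H(f,g)\leq2k+d+\sqrt{32nk}$. Each mistake of $B$ contributes at
least $1/2$ to $\E H(f,g)$.
\end{proof}

For the lower bound we build the training set from $\Omega$. A labelling that
encodes some digits of $\Omega$ can locate features that will not be
revealed. On those it is free to acquire a large normalising factor, and so
more digits of $\Omega$.

\begin{proof}[Proof of Theorem \ref{thm-class-low}]
We may take $\eps$ rational. All asymptotic statements are as $h\to\infty$,
uniformly in $n\geq h^2$, and constants may depend on $\eps$. For fixed
$\gamma\in(0,1)$ we have $\theta^{2-\gamma}n\geq n^{\gamma/2}\gg\log n$.

\emph{A pattern.}
Fix a power of two $a\geq8/\eps$ and cut $\Omega$ into words of $\log_2a$
bits. Map two of the possible words to $*$, half of the others to $0$ and the
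rest to $1$. Repeat each symbol $b:=\lfloor h/4\rfloor$ times to form a
\emph{block}, and call the resulting infinite pattern $\sigma$. By (F4),
$\sigma_{1:l}$ has $(2/a+o(1))l$ stars whenever $l/b\to\infty$.

Put $k_0:=\theta^{2-\eps/4}n$. We first find a string $y_0$ of length
$l_0\leq k_0$ such that
\begin{equation}\label{eq-E}
Q(E)\geq e^{-k_0},\qquad
E:=\{y_0z\in\B^n: z\text{ fits }\sigma_{l_0+1:n}\}.
\end{equation}

\emph{Following the pattern cheaply.}
Fix an integer $r>24/\eps$ and let $\gamma:=1/r$. For $1\leq i\leq r$ put
\[
l_i:=\lfloor\theta^{1-i\gamma}n\rfloor,\qquad
t_i:=\lceil l_i/b\rceil\log_2a=O(\theta l_i).
\]
Then $\Omega_{1:t_i}$ determines $\sigma_{1:l_i}$. Let $y_0$ be a
self-delimiting code of $(h,n)$ followed by $\Omega_{1:t_1}$. Thus
$l_0=O(\theta^{2-\gamma}n)$ and $Q(y_0)\geq e^{-O(l_0)}$. \emph{Segment} $i$
consists of the positions in $(l_{i-1},l_i]$. It has at least $l_i/a$ stars.
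Let $L:=\lceil C\ln n\rceil$ for a sufficiently large fixed integer $C$.

We define, partial computably, the $t_i$ digits \emph{announced} by a string
of length $l_{i-1}$ that begins with the code of $(h,n)$. For $i=1$ they are
the digits following the code. For a string of length $l_i$, the announcement
of its prefix of length $l_{i-1}$ determines a pattern on segment $i$. Read
the bits at the last $L$ stars of that pattern as a padded prefix program.
Run it on the part of the string that precedes those stars. Its output, if of
length $t_{i+1}$, is the new announcement.

Let $E_0:=\{y_0\}$. For $1\leq i<r$, let $E_i$ consist of the extensions of
members of $E_{i-1}$ to length $l_i$ that fit $\sigma$ on segment $i$ and
announce $\Omega_{1:t_{i+1}}$. To bound $Q(E_i)$, take
\[
\beta:=1-\gamma,\quad N:=\lfloor l_i/(4a)\rfloor,\quad
p:=\theta^{1-2\gamma}\sqrt{n/l_i},\quad\lambda:=\theta^{-\gamma}p,
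\]
and round $p$ and $\lambda$ to rationals, computably and within a factor of
two.

Consider the map that sends a string of length $l_{i-1}$ to its announced
pattern on segment $i$, cut after $2N$ stars, together with $p$ and
$\lambda$. The initial code determines the length, so the domain is
prefix-free even as $h$ and $n$ vary. The constant in Lemma \ref{lem-force}
is therefore independent of $h$ and $n$. Moreover
\[
p\leq\lambda=O(\theta^{1/2-3\gamma})\to0,\qquad
\lambda/p^\beta\asymp(p/\theta)^\gamma\to\infty,\qquad
\lambda pN\asymp\theta^{2-5\gamma}n\gg\ln n .
\]
So the lemma applies to $E_{i-1}$ with length bound $l_i$. As
$\lambda^2l_i\asymp\theta^{2-6\gamma}n$, it supplies extensions $x$ of one
length, with $\ln Z(x)\geq pN/8$ and total mass at least
$Q(E_{i-1})^2\exp(-O(\theta^{2-6\gamma}n))$.

Now $pN$ is at least of order $\theta^{1-2\gamma}l_i$, while
$t_{i+1}+\ln n=O(\theta^{1-\gamma}l_i)$. By Lemma \ref{lem-omega},
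$K(\Omega_{1:t_{i+1}}|x)=O(\log n)$. So some program of length at most $L$,
which includes $\ell(x)$, computes $\Omega_{1:t_{i+1}}$ from any extension of
$x$. Extend $x$ along $\sigma$ to length $l_i$, writing this program in the
last $L$ stars and zeros in the other remaining stars. There is room because
$2N+L\leq l_i/a$.

The result lies in $E_i$. The added part has complexity $O(\log n)$ given
$x$, because $x$ determines the pattern on segment $i$. By (F3),
\[
Q(E_i)\geq Q(E_{i-1})^2\exp(-O(\theta^{2-6\gamma}n)).
\]
On the last segment, fill all stars with zeros and use (F3) once more. Since
$r$ is fixed and $6\gamma<\eps/4$, this proves (\ref{eq-E}).

\emph{The training set.}
Group the blocks into intervals of length
$w:=b\lceil h^{1-\eps/2}\rceil$, so that
\[
k_0\ll n/w\ll\theta^{2-\eps}n .
\]
Let $\phi$ be an infinite binary sequence that is constant on each interval,
with independent uniform values. Call a block \emph{eligible} if
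$\sigma=\phi$ on it, and put $\rho:=1/2-1/a$.

Given $\phi$, draw the blocks of $\chi$ independently. An ineligible block is
all zero. An eligible block takes each value $z\neq0^b$ with probability
$\mu_\theta(z)/\rho$, and is otherwise all zero. This is possible since
$1-(1-\theta)^b\leq1/4\leq\rho$. Since $\rho\leq1$, any $j$ given eligible
positions are all unrevealed with probability at most $(1-\theta)^j$.

If $\Omega$ is replaced by a uniformly random sequence $\omega$, then blocks
are eligible independently with probability $\rho$, and $\chi$ has law
exactly $\mu_\theta$. The supermartingale $\Ms/\mu_\theta$ then exceeds $h^2$
with probability at most $h^{-2}$. So the set of $\omega$ for which part 1
fails with conditional probability greater than $1/2$ has measure at most
$2h^{-2}$. This set is effectively open, uniformly in $h$. By (F4) it omits
$\Omega$ for large $h$. Thus part 1 holds for our $\chi$ with probability at
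least $1/2$.

\emph{The problem.}
Let $f:=y_0\phi_{l_0+1:n}$. Then
$\KM(f)\leq l_0+n/w+O(\log n)\leq\theta^{2-\eps}n$. Every training position
beyond $l_0$ has $\sigma_i=f_i$, so $E\subseteq V$ and $Q(V)\geq e^{-k_0}$.

Call $i\in(l_0,n]$ \emph{fixed} if $\sigma_i\neq *$. At least $(1-\eps/3)n$
positions are fixed. Let $F$ be the set of $g\in\B^n$ that differ from
$\sigma$ at $\eps n/8$ or more fixed positions. Note that $y_0$, $E$ and $F$
do not depend on $\phi$ or $\chi$.

Fix $g\in F$. Its number of eligible disagreements with $\sigma$ beyond $l_0$
is a sum of independent terms in $[0,w]$, one per interval, with mean at
least $\eps n/16$. If $g\in V$, then $\chi$ reveals none of these positions.
By Hoeffding's inequality there is a $c>0$, depending only on $\eps$, such
that
\[
\Pr(g\in V)\leq e^{-cn/w}+e^{-\theta\eps n/32}\leq e^{-3k_0}.
\]
Markov's inequality now shows that, except with probability $e^{-k_0}$,
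\begin{equation}\label{eq-F}
Q(F\cap V)\leq e^{-2k_0}.
\end{equation}
By Hoeffding's inequality again, except with probability $e^{-k_0}$,
\begin{equation}\label{eq-wrong}
\#\{i\text{ fixed}:\sigma_i\neq f_i\}\geq(1/2-\eps/4)n .
\end{equation}
Since $k_0\geq n^{\eps/8}$, these failure probabilities sum to less than
$1/2$ over all $n\geq h^2$. So we can fix $\phi$ and $\chi$ that satisfy part
1 together with (\ref{eq-F}) and (\ref{eq-wrong}) for all such $n$.

The posterior probability of $F$ is then at most $e^{-k_0}\leq\eps/8$. A
posterior sample therefore differs from $\sigma$ on at most $\eps n/4$ fixed
positions in expectation, and $B$ differs from $\sigma$ on at most $\eps n/2$
of them. The positions counted in (\ref{eq-wrong}) are ineligible, so they
are all test features. Hence $B$ misclassifies at least $(1/2-\eps)n$ of
them.
\end{proof}

\section{Discussion}

\paradot{Summary}
Normalisation is often treated as a technical step that makes expected loss
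well defined. In offline classification it changes the worst-case amount of
data needed from about $k$ to about $\sqrt{nk}$. Theorems \ref{thm-up} and
\ref{thm-low} explain the exponent. Training data of density $\theta$
penalises bad labellings by a factor of $e^{-\Theta(\theta n)}$, but a
normalising factor large enough to undo this has probability
$\exp(-\theta^{2+o(1)}n)$. A posterior vote with the unnormalised weights
$\Ms(g)$ has no such weakness. By (\ref{eq-test}) it makes at most
$2(2k+d)/\theta$ mistakes.

\paradot{Assumptions}
The negative result concerns individual Martin-L\"of random training sets.
For fixed $\theta$ the bad ones form a null set. Indeed, replace $\Ms$ by $Q$
in the definition of $\xi$. Markov's inequality and the Borel--Cantelli lemma
then give $\err_B\leq4k/\theta$ for almost every $\chi$, all large $n$ and
all $f$. So Martin-L\"of randomness is enough for the guarantee of $A^*$, but
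not for the same guarantee for $B$.

We have determined the exponent, but do not know whether the $\eps$ in
$2-\eps$ can be removed. Nor do we know whether Theorem \ref{thm-class-up}
has the best dependence on the loss when the loss is very small.

\appendix
\section{Technical proofs}

\begin{lemma}\label{lem-node}
For $c,\beta\in(0,1)$ there are $\kappa,C_1,C_2>0$ with the following
property. Let $0<p\leq1/4$ and let $R_0,R_1$ be nondecreasing step functions
on $[0,1)$ such that
\[
R_0\geq c,\qquad R_1=0\text{ on }[0,p),\qquad R_1\geq c\text{ on }[p,1),\qquad
\bar R:=\frac{R_0+R_1}2\leq2 .
\]
Put $\Delta:=(R_0-R_1)/(R_0+R_1)$, define $\pi$ and $\bar\pi$ by
(\ref{eq-rule}), and let $u_0:=u(1+\bar\pi)$ and $u_1:=u(1-\bar\pi)$. Then
$\int_0^1\kl(\pi,\Delta)\,du\leq C_1G+C_2p^{1+\beta}$, where
\[
G:=\frac12\int_0^1u_0^\beta R_0^{-\kappa}\,du_0(u)
+\frac12\int_p^1u_1^\beta R_1^{-\kappa}\,du_1(u)
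-\int_0^1u^\beta\bar R^{-\kappa}\,du .
\]
\end{lemma}

\begin{proof}
Let $w:=\bar R^{-\kappa}$, which is nonincreasing with values in
$[2^{-\kappa},(2/c)^\kappa]$, and let $J:=\int_0^1wu^\beta\Delta^2\,du$.

We begin with a weighted form of Hardy's inequality. The function
$\psi:=u^{1+\beta}\bar\pi^2$ is nonnegative, vanishes at zero and satisfies
\[
\psi'=u^\beta\big(2\pi\bar\pi-(1-\beta)\bar\pi^2\big)
\leq u^\beta\Big(\frac{2\pi^2}{1-\beta}-\frac{(1-\beta)\bar\pi^2}2\Big).
\]
Because $w$ is nonincreasing, $\int_0^{1/2}w\psi'\geq w(1/2)\psi(1/2)$. Since
$\pi=\Delta$ below $1/2$, it follows that
\[
w(1/2)\psi(1/2)+\frac{1-\beta}2\int_0^{1/2}wu^\beta\bar\pi^2\,du
\leq\frac{2J}{1-\beta}.
\]
Above $1/2$ we have $|\pi|,|\bar\pi|\leq|\bar\pi(1/2)|$ and $w\leq w(1/2)$.
Therefore
\begin{equation}\label{eq-hardy}
\int_0^1wu^\beta(\pi^2+\bar\pi^2)\,du\leq C_3J,
\end{equation}
where $C_3$ depends only on $\beta$.

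Next, $du_0=(1+\pi)\,du$ and $du_1=(1-\pi)\,du$. So
$G=\int_0^1wu^\beta(\Gamma-1)\,du$, where
\[
\Gamma:=\alpha_+(1+\Delta)^{-\kappa}+\alpha_-(1-\Delta)^{-\kappa},\qquad
\alpha_\pm:=\tfrac12(1\pm\pi)(1\pm\bar\pi)^\beta,
\]
and the second term of $\Gamma$ is omitted for $u<p$.

Put $\eta:=c/4$ and $\zeta:=\eta^2/4$. For $u\geq p$ we have
$|\Delta|\leq1-c/2$. Hence for $u\geq2p$ we have
$|\pi|,|\bar\pi|\leq1-\eta$, and so $\alpha_\pm\geq2\zeta$. Using
$(1\pm\Delta)^{-\kappa}\geq e^{\mp\kappa\Delta}$ and the inequality of
arithmetic and geometric means,
\[
\Gamma\geq2\sqrt{(\alpha_+-\zeta)(\alpha_--\zeta)}+2\zeta
+\zeta\kappa^2\Delta^2\qquad(u\geq2p).
\]
The first two terms form a smooth even function of $(\pi,\bar\pi)$ on
$[-1+\eta,1-\eta]^2$, equal to $1$ at the origin. By Taylor's theorem it is
at least $1-C_4(\pi^2+\bar\pi^2)$, where $C_4$ does not depend on $\kappa$.

For $u<2p$ we use only $\Gamma\geq0$. Together with (\ref{eq-hardy}) this
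gives
\[
G\geq(\zeta\kappa^2-C_3C_4)J-(1+\zeta\kappa^2)(2/c)^\kappa(2p)^{1+\beta}.
\]
Choose $\kappa$ with $\zeta\kappa^2\geq C_3C_4+1$. Then
$J\leq G+O(p^{1+\beta})$.

Finally, $\kl(\pi,\Delta)$ vanishes below $1/2$. Above $1/2$ it is at most
$(\pi-\Delta)^2/(1-\Delta^2)\leq(4/c)(\pi^2+\Delta^2)$, and there
$wu^\beta\geq2^{-\kappa-1}$. By (\ref{eq-hardy}) its integral is at most
$2^{\kappa+3}(C_3+1)J/c$.
\end{proof}

\end{document}
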